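# Feasibility of the Discrete Approximation in Moment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fine a mesh on $[0,1]$, fixed in advance, must be before a nonnegative spline on it can reproduce $n$ moments drawn uniformly from the moment space. For constant and linear splines on the uniform mesh with $k\ge n+3$ cells we find the probability exactly, and the critical size is $k\asymp n^2$. On the Chebyshev mesh the critical size is $k\asymp n^{3/2}$, and no other mesh has a larger limiting probability. For $n\to\infty$ and any $k\ge n$, we also determine to first order the logarithm of the largest probability attainable by mixtures of $k+1$ fixed distributions.

## 1. Introduction

Roughness penalty problems for densities are often solved numerically by restricting them to splines on a mesh (cf. Scott, Tapia and Thompson (1980)). Hong (1994) did this for the smoothest density with given moments $c_1,\dots,c_n$. Let $T$ be a mesh $0=t_0<\dots<t_k=1$. Let $S_0(T)$ and $S_1(T)$ be the constant and the continuous linear splines on $T$, and put $L_jf=\int_0^1t^jf(t)\,dt$ and $c_0=1$.

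Hong's convergence theorem uses the uniform mesh and replaces the moment constraints by a penalty. In his example, with $n=2$, he observes that the constraints

$$f\in S_r(T),\qquad f\ge0,\qquad L_jf=c_j,\quad j=0,\dots,n,\tag{1.1}$$

can be met exactly (with $r=1$) on a sufficiently fine mesh, and so he drops the penalty. This raises the question of how fine the mesh has to be.

For $n\ge2$ no mesh works for every moment vector, since the vectors satisfying (1.1) form a polytope. We therefore ask what proportion of the moment space $\mathcal M_n$ this polytope occupies. Karlin and Shapley (1953) showed that

$$\operatorname{vol}\mathcal M_n=\prod_{j=1}^n\frac{2}{j\binom{2j}{j}},\tag{1.2}$$

and the uniform distribution on $\mathcal M_n$ has been the usual model of a typical moment vector since Chang, Kemperman and Studden (1993).

The closest earlier results concern one moment vector at a time. For the moments of Lebesgue measure, a nonnegative quadrature formula needs of the order of $n^2$ equally spaced nodes (Wilson (1970)), while $n+1$ Chebyshev nodes suffice (Imhof (1963)). If the breakpoints may depend on the moments, step functions with about $n$ breakpoints suffice, up to closure (Rosen, Scholten and Vinzant (2020)). In convex geometry, the classical asymptotic formulas for best polytope approximation concern smooth bodies of fixed dimension (cf. Gruber (1993)). Here the body is not smooth and its dimension grows.

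In this paper we compute the proportion exactly for the uniform mesh with $k\ge n+3$ and obtain its limit when $k\asymp n^2$. We then optimize over all meshes, and over all families generated by $k+1$ fixed distributions. The best possible critical size turns out to be $n^{3/2}$. It is attained by the Chebyshev mesh, with the best constant.

## 2. The probability of feasibility

Let $P_n^r(T)$, $r=0,1$, be the probability that (1.1) has a solution when $(c_1,\dots,c_n)$ is uniform on $\mathcal M_n$. Let $P_n^{-1}(T)$ be the corresponding probability for measures supported on the nodes of $T$ (the superscript is an index). Let $P^*_{n,k}$ be the supremum of the corresponding probability for mixtures of $k+1$ fixed probability measures on $[0,1]$. Thus $P^*_{n,k}$ is the largest relative volume of a polytope in $\mathcal M_n$ with at most $k+1$ vertices, and $P_n^r(T)\le P^*_{n,k}$ whenever $T$ has $k$ cells.

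For $r=-1,0,1$ the admissible measures are the mixtures of *generators* $\nu_0,\dots,\nu_q$, ordered from left to right. These are the point masses, the normalized indicators of the cells, or the normalized hat functions (with half hats at the ends). All determinants $\det[\nu_{i_a}(t^b)]_{a,b=0}^n$ with $i_0<\dots<i_n$ are positive. This follows from the Vandermonde determinant, the total positivity of B-splines and the basic composition formula (cf. Karlin (1968)).

Under this positivity condition the volume $V$ of the polytope is given by a known formula (cf. de Bruijn (1955), Améndola, Lee and Meroni (2023, Sections 3–4) and Lotter and Preiss (2025, Section 1)). Let $w_i$ be the moment vector of $\nu_i$ minus that of $\nu_{i-1}$. Write $u\wedge v=uv^T-vu^T$ and $A=\sum_{i<j}w_i\wedge w_j$. Then

$$n!\,V=|\operatorname{Pf}A|\quad(n\text{ even}),\qquad 
n!\,V=\left|\operatorname{Pf}\begin{pmatrix}A&\sum w_i\\-\sum w_i^T&0\end{pmatrix}\right|\quad(n\text{ odd}).\tag{2.1}$$

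To treat both parities together, let $I=\{1,\dots,n\}$ for even $n$ and $I=\{0,\dots,n\}$ for odd $n$. Split $I$ into $X=\{n,n-2,\dots\}$ and $Y=\{n-1,n-3,\dots\}$, each with $d=\lceil n/2\rceil$ elements. Regard the $\nu_i$ as functionals on polynomials and define the skew form

$$\Omega=\sum_{i=1}^q\nu_{i-1}\wedge\nu_i+(-1)^n\nu_q\wedge\nu_0 .$$

For even $n$, constants lie in the kernel of $\Omega$, and its matrix on $t,\dots,t^n$ is $A$. For odd $n$, its matrix in the basis $1,\ t^j-\nu_0(t^j)$ is $A$ bordered by $2\sum w_i$. Hence, for any polynomials $p_a$ of degree $a$ with leading coefficients $\operatorname{lc}p_a$,

$$V=\frac{2^n}{n!\,4^d}\;\frac{\big|\operatorname{Pf}[\Omega(p_a,p_b)]_{a,b\in I}\big|}{\prod_{a\in I}|\operatorname{lc}p_a|}.\tag{2.2}$$

Suppose that the list of generators is symmetric about the midpoint of the interval, and that $p_a$ has parity $(-1)^a$ about it. Then the entries with $a+b$ even vanish, so the Pfaffian equals $\pm\det[\Omega(p_x,p_y)]_{x\in X,y\in Y}$.

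### 2.1 Exact formulas for the uniform mesh

Let $T_k^u$ be the mesh $t_i=i/k$. For $0\le l\le j<N$ put

$$b_{jl}=\frac{(j+l)!}{2^l\,l!\,(j-l)!\,(N-1)(N-2)\cdots(N-l)},\qquad \eta_l=\sum_{i=0}^l\frac{2^{i+1}}{i+2}.$$

For a sequence with $a_{-1}=a_0=1$ put

$$\Theta=1+\frac12\sum_{y\in Y}(1+a_y)(a_{y+1}-a_{y-1}).\tag{2.3}$$

**Theorem 2.1** Let $k\ge n+3$.

(i) We have

$$P_n^0(T_k^u)=\prod_{1\le i\le j\le n}\Big(1+\frac{j-2i}{k}\Big),\qquad 
P_n^1(T_k^u)=\Theta\prod_{1\le i\le j\le n}\Big(1+\frac{j-2i-1}{k}\Big),$$

where $\Theta$ is formed from $a_j=\sum_lb_{jl}\eta_l\big/\sum_lb_{jl}$ with $N=k-2$.

(ii) If $n\to\infty$ and $n^2/k\to s<\infty$, then

$$P_n^0(T_k^u)\to e^{-s/2-s^2/24},\qquad 
P_n^1(T_k^u)\to e^{-s-s^2/24}\left(1+\int_0^1u^2\,\frac{e^{(u-1/2)s}-1}{u-1/2}\,du\right)^2.$$

If $n^2/k\to\infty$, both probabilities tend to $0$.

For equally spaced point masses, the Pfaffian is of the kind that occurs in discrete symplectic ensembles (cf. Borodin and Strahov (2009)). The following lemma evaluates it with two extra end functionals, which will account for the half hats.

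Let $N\ge n+1$ and let $\Delta$ be the forward difference. The discrete Chebyshev polynomials

$$Q_j(t)={}_3F_2(-j,j+1,-t;\,1,1-N;\,1)=\sum_l(-2)^lb_{jl}\binom tl$$

are orthogonal on $\{0,\dots,N-1\}$ and satisfy $Q_j(N-1-t)=(-1)^jQ_j(t)$. Define

$$p_j=(1+\Delta/2)^{-1}Q_j\Big/\sum_lb_{jl}.$$

Then $p_j(0)=1$ and $p_j(t)+p_j(t+1)$ is a multiple of $Q_j(t)$. It follows that $p_j(N-t)=(-1)^jp_j(t)$.

**Lemma 2.1** Let $\lambda$ be a linear functional with $\lambda(1)=1$, let $\lambda^*$ be its image under $t\mapsto N-t$, and put $a_j=\lambda(p_j)$. Form $\Omega$ from the list consisting of $\lambda$, the evaluations at $0,1,\dots,N$, and $\lambda^*$. Then the right side of (2.2) equals

$$\operatorname{vol}(\mathcal M_n)\;\Theta\prod_{1\le i\le j\le n}(N+j+1-2i).$$

**Proof** For $i<j$, sum the identity

$$p_i(t)p_j(t+1)-p_i(t+1)p_j(t)=\Delta(p_ip_j)(t)-\Delta p_i(t)\,[p_j(t)+p_j(t+1)]$$

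over $0\le t<N$. The last term contributes $0$ by orthogonality, so the sum is $-2$ when $i+j$ is odd. Adding the three terms of $\Omega$ that contain $\lambda$ or $\lambda^*$ gives

$$\Omega(p_x,p_y)=2\operatorname{sgn}(x-y)+2(a_x-a_y)+2a_xa_y=4\Big[\mathbf 1_{x>y}+\tfrac12(a_x-1)(a_y+1)\Big].$$

The matrix $[\mathbf 1_{x>y}]$ is unit triangular, and its inverse takes successive differences. The determinant of this rank one perturbation is therefore $4^d\Theta$.

The terminating case of Bailey's sum (Bailey (1935, Section 2.4)) reads

$${}_2F_1(-j,j+1;c;\tfrac12)=\prod_{i=1}^j\frac{c+j-2i}{c+i-1}.$$

For $c=1-N$ the left side is $\sum_lb_{jl}$. Since $|\operatorname{lc}Q_j|=\binom{2j}j/[(N-1)\cdots(N-j)]$, we get

$$|\operatorname{lc}p_j|=\binom{2j}j\Big/\prod_{i=1}^j(N+j+1-2i).$$

The lemma now follows from (1.2). ∎

**Proof of Theorem 2.1** (i) Stretch $[0,1]$ to an interval of length $k$. This multiplies volumes by $k^{n(n+1)/2}$. Write $\partial=d/dt$, so that $\Delta=e^\partial-1$ on polynomials.

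For $r=0$ use the interval $[0,k]$. The generators are $p\mapsto(Rp)(i)$, $0\le i\le N=k-1$, where $R=(e^\partial-1)/\partial$. Since $R$ preserves degrees and leading coefficients, we may use the basis $R^{-1}p_j$ in (2.2). Lemma 2.1 with $\lambda$ equal to evaluation at $0$ has $\Theta=1$ and gives the first formula.

For $r=1$ use the interval $[-1,N+1]$, where $N=k-2$. The full hats are $p\mapsto(Rp)(i)$, $0\le i\le N$, now with $R=(e^\partial-2+e^{-\partial})/\partial^2$. The left half hat is $p\mapsto\int_{-1}^02|t|p(t)\,dt$. It equals $\lambda(Rp)$, where

$$\lambda(p)=\frac{2(e^\partial-1-\partial)}{(e^\partial-1)^2}\,p\,(0)=\sum_{i\ge0}\frac2{i+2}(-\Delta)^ip(0).$$

Multiplying this series by $(1+\Delta/2)^{-1}$ gives $\sum_l\eta_l(-\Delta/2)^l$. Also $(-\Delta/2)^lQ_j(0)=b_{jl}$. Hence $\lambda(p_j)$ is the $a_j$ of the theorem, and Lemma 2.1 gives the second formula.

(ii) Pairing $i$ with $j+1-i$ shows that

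$$\log\prod_{i\le j}\frac{N+j+1-2i}{k}\le\frac{n(n+1)}2\log\frac Nk-\frac{(n-1)n(n+1)(n+2)}{24N^2},\tag{2.4}$$

and the two sides differ by $O(n^6/N^4)$ when $N\ge2n$. This settles $r=0$ and gives the factor $e^{-s-s^2/24}$ for $r=1$.

It remains to study $\Theta$. The ratio $b_{jl}/b_{j+1,l}=(j+1-l)/(j+1+l)$ decreases in $l$, and $\eta_l$ increases in $l$. So $a_j$ increases in $j$, and (2.3) gives

$$\Theta\le a_n^2,\qquad \Big|\Theta-\Big(\frac{1+a_n}2\Big)^2\Big|\le\frac{a_n-1}4\max_{y\in Y}(a_{y+1}-a_{y-1}).\tag{2.5}$$

We have $(N-1)\cdots(N-l)\ge((N-1)/e)^l$ and $\eta_l\le2^{l+1}$. Hence $b_{jl}\eta_l\le2z^l/l!$ for $j\le n$, where $z=en(n+1)/(N-1)$. In particular $\Theta\le4e^{2z}$, which together with (2.4) settles the case $n^2/k\to\infty$.

Now let $s<\infty$. If $j\le n$ and $j^2/k\to\sigma$, then $b_{jl}\to(\sigma/2)^l/l!$. Also $\eta_l=\int_0^12u\frac{(2u)^{l+1}-1}{2u-1}\,du$. Dominated convergence gives

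$$a_j\to e^{-\sigma/2}\sum_l\frac{(\sigma/2)^l}{l!}\eta_l=1+2\int_0^1u^2\,\frac{e^{(u-1/2)\sigma}-1}{u-1/2}\,du .$$

This holds along every such sequence of indices $j$, so the maximum in (2.5) tends to $0$. Taking $j=n$ completes the proof. ∎

### 2.2 Some optimality theorems

From now on $n\ge2$ and $t=(1-\cos\theta)/2$ with $0\le\theta\le\pi$. The nodes of a mesh correspond to angles $\theta_i$, and we put $h_i=\theta_i-\theta_{i-1}$. The Chebyshev mesh $T_k^c$ has $\theta_i=i\pi/k$. Define

$$\Lambda(s)=-\frac12\int_0^1\log\frac{\sin\pi su}{\pi su}\,du,\qquad 0<s\le1 .$$

Then $\Lambda(s)\ge\pi^2s^2/36$, and the two sides are asymptotically equal as $s\to0$.

**Theorem 2.2** Let $n\to\infty$ and let $k=k(n)\ge n$.

(i) With no further condition on $k$,

$$-\log P^*_{n,k}\ \sim\ -\log P_n^{-1}(T_k^c)\ \sim\ n\Lambda(n/k).$$

(ii) If $k\ge n^{4/3}$ and $r\in\{-1,0,1\}$, then

$$-\log\sup_TP_n^r(T)\ \sim\ -\log P_n^r(T_k^c)\ \sim\ \frac{(r+3)\pi^2}{72}\,\frac{n^3}{k^2},$$

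where the supremum is over all meshes with $k$ cells.

**Corollary 2.1** If $n\to\infty$, $k\ge n$ and $n^3/k^2\to s\in[0,\infty]$, then

$$P^*_{n,k}\to e^{-\pi^2s/36},\qquad P_n^0(T_k^c)\to e^{-\pi^2s/24},\qquad P_n^1(T_k^c)\to e^{-\pi^2s/18}.$$

The last two limits are unchanged if the probability is maximized over all meshes with $k$ cells.

The corollary is immediate from the theorem, whose proof needs four lemmas. The first two have errors of order $\log k$ and will cover $k\le n^{4/3}$. The other two will cover $k\ge n^{4/3}$.

Put $\beta=\pi/(2k)$ and $\varphi(u)=-\log(\sin(u\beta)/(u\beta))$. On $[0,2n)$ the function $\varphi$ is increasing and convex, and $\varphi(0)=0$. Since $\sin x\ge x(1-x/\pi)$ on $[0,\pi]$, we have

$$\varphi(u)\le\log\frac{2n}{2n-u},\qquad n\Lambda(n/k)=\frac14\int_0^{2n}\varphi(u)\,du.\tag{2.6}$$

**Lemma 2.2** Uniformly in $k\ge n$, $\ -\log P_n^{-1}(T_k^c)=n\Lambda(n/k)+O(\log n)$.

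**Proof** Use the basis $\cos a\theta$. For $x\in X$ and $y\in Y$, the cell with midpoint $\phi$ contributes

$$\sin((x+y)\phi)\sin((x-y)\beta)+\sin((x-y)\phi)\sin((x+y)\beta)$$

to $\Omega(\cos x\theta,\cos y\theta)$. For odd $j$, the sum of $\sin j\phi$ over the midpoints is $1/\sin j\beta$. The last term of $\Omega$ contributes $2$. Therefore

$$\Omega(\cos x\theta,\cos y\theta)=\frac{4\sin^2x\beta\,\cos^2y\beta}{\sin^2x\beta-\sin^2y\beta}\ \longrightarrow\ \frac{4x^2}{x^2-y^2}\qquad(k\to\infty).\tag{2.7}$$

As $k\to\infty$ the polytope tends to $\mathcal M_n$. So $P=P_n^{-1}(T_k^c)$ is the ratio of the determinants of the two matrices in (2.7). Cauchy's determinant and the identity $\sin^2b\beta-\sin^2a\beta=\sin((b-a)\beta)\sin((b+a)\beta)$ give the exact formula

$$-\log P=2\sum_{x\in X}\varphi(x)+2\sum_{y\in Y}[\varphi(2y)-\varphi(y)]+\sum_{a<b\text{ in }I}(-1)^{a+b}[\varphi(b-a)+\varphi(b+a)].$$

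For $1\le j<2n$, the number of pairs $1\le a<b\le n$ with $b-a=j$, plus the number with $b+a=j$, is $n-\lfloor j/2\rfloor-\mathbf 1_{j\le n}$. Also $\sum_{j\le n}(-1)^j\varphi(j)=O(1)$. Hence

$$-\log P=2\sum_{y\in Y}\varphi(2y)-\sum_{i=0}^{n-1}\sum_{j=0}^i[\varphi(2j+1)-\varphi(2j)]+O(1).$$

By convexity, the inner sum differs from $\frac12\varphi(2i+1)$ by at most $\varphi(2i+1)-\varphi(2i)$. These errors add up to at most $\varphi(2n-1)$. By monotonicity and (2.6), the two main terms are thus $\frac12\int_0^{2n}\varphi$ and $\frac14\int_0^{2n}\varphi$, up to $O(\log n)$. ∎

The upper bound for arbitrary meshes requires an elementary inequality.

**Claim 2.1** Let $0<z\le\pi/2$ and $\kappa=z^{-1}\int_0^zu\cot u\,du$. Then $0.69\le\kappa\le1$, and for all $\lambda>0$,

$$\frac1z\int_0^z\frac{\sin^2\lambda u}{\sin^2u}\,du\le\big(1+\kappa(\lambda-1)\big)^2 .$$

**Proof** Put $v=2z/\pi$. The function $1-u\cot u$ is a power series in $u^2$ with positive coefficients and no constant term. Also $\kappa=\log2$ when $v=1$. Hence $0\le1-\kappa\le0.31v^2$.

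Suppose that $\lambda z\le\pi$. The function $g(x)=\sin^2x/x=\int_0^1\sin(2xw)\,dw$ is concave on $[0,\pi/2]$. Since $\sin x\le4x(\pi-x)/\pi^2$, on $[0,\pi]$ it lies below $4(\pi-x)/\pi^2$, which is its tangent at $\pi/2$. So on $[0,\pi]$ it lies below its tangent at every $u\in(0,\pi/2]$. Evaluating at $\lambda u$, for $u\le z$, gives

$$\frac{\sin^2\lambda u}{\sin^2u}\le\lambda\big[1+(2u\cot u-1)(\lambda-1)\big].$$

The mean of the right side over $[0,z]$ is $(1+\kappa(\lambda-1))^2-(1-\kappa)^2(\lambda-1)^2$.

Suppose instead that $\mu=\pi/(\lambda z)<1$, so that $1/\lambda=\mu v/2$. On $(0,\pi/2]$ we have $\sin^{-2}u\le u^{-2}+0.6$. The left side of the claim is then at most $\pi\lambda/(2z)+0.6\le0.65\mu\lambda^2$. On the other hand,

$$\frac{1+\kappa(\lambda-1)}\lambda\ge1-0.31v^2\Big(1-\frac{\mu v}2\Big)\ge0.69+0.155\mu .$$

The square of the last expression is at least $0.47+0.21\mu\ge0.65\mu$. ∎

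**Lemma 2.3** There is an absolute constant $C$ such that every mesh $T$ with $k\ge n$ cells satisfies $-\log P_n^{-1}(T)\ge n\Lambda(n/k)-C\log k$.

The second step of the proof is the isoperimetric argument of Schoenberg (1954) and Nudel'man (1975). The first step finds a Euclidean metric in which that argument is almost sharp for our problem.

**Proof** *Step 1.* Use the coordinates $\cos a\theta/\sin a\beta$, $1\le a\le n$, for the edges $w_1,\dots,w_k$. Write $h_i=2\beta\lambda_i$, so that $\sum\lambda_i=k$, and let $\phi_i$ be the midpoint of the $i$th cell. Then

$$|w_i|^2=2\sum_{a=1}^n(1-\cos2a\phi_i)\frac{\sin^2(\lambda_ia\beta)}{\sin^2(a\beta)} .$$

The function $(\sin x/x)^2$ has bounded variation on $[0,\infty)$. Hence $\sin^2\lambda u/\sin^2u$ has supremum and variation $O(\lambda^2)$ on $[0,\pi/2]$. Compare the nonoscillating part of the sum with its integral, and use Claim 2.1 with $z=n\beta$. Apply summation by parts to the oscillating part. This gives

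$$|w_i|^2\le2n\,(m_i^2+C\lambda_i^2\epsilon_i),\qquad m_i=1+\kappa(\lambda_i-1),\qquad\epsilon_i=\min\Big(1,\frac1{n\sin\phi_i}\Big).$$

Since $m_i\ge\lambda_i/2$, it follows that $|w_i|\le\sqrt{2n}\,(m_i+C\lambda_i\epsilon_i)$. Now $\sum m_i=k$. Also $\sin\theta\le2\sin\phi_i$ on the $i$th cell, so

$$\sum\lambda_i\epsilon_i\le\frac{2k}\pi\int_0^\pi\min\Big(1,\frac1{n\sin\theta}\Big)d\theta=O\Big(\frac{k\log n}n\Big).$$

Thus $\sum|w_i|\le\mathcal L:=k\sqrt{2n}\,(1+C'\log n/n)$.

*Step 2.* Let $\Pi$ be the maximum of the right side of (2.1) over all $w_1,\dots,w_k\in\mathbb R^n$ with $\sum|w_i|\le\mathcal L$. Among the maximizers choose one with the least $\sum|w_i|^2$.

Adding a multiple of $w_i+w_{i+1}$ to $w_i$ and subtracting it from $w_{i+1}$ changes neither $A$ nor $\sum w_i$. If $|w_i|\ne|w_{i+1}|$, such a move can equalize the two lengths. It then decreases the sum of their squares without increasing their sum. So all $|w_i|$ are equal. If $W$ is the matrix with rows $w_i$, the inequality of the means gives $\det W^TW\le(\mathcal L^2/(kn))^n$.

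Let $Z_k=[\operatorname{sgn}(j-i)]_{i,j\le k}$. This matrix is skew-circulant, with eigenvalues $\sqrt{-1}\cot((2j-1)\pi/(2k))$, $1\le j\le k$. The matrix in (2.1) is $W^TZ_kW$ for even $n$. For odd $n$ it is $\tilde W^TZ_{k+1}\tilde W$ with $\tilde W=\operatorname{diag}(W,1)$. In either case its determinant is at most $\det W^TW$ times the product of the $2d$ largest singular values of $Z_k$ or $Z_{k+1}$.

For odd $n$ we use $\cot\frac{(2j-1)\pi}{2k+2}\le\cot((2j-2)\beta)$ for $2\le j\le d$. For both parities we obtain

$$\Pi\le(k+1)\Big(\frac{\mathcal L^2}{kn}\Big)^{n/2}\prod_{y\in Y,\,y>0}\cot y\beta\ \le\ k^{C}(2k)^{n/2}\prod_{a=1}^{n-1}(\cot a\beta)^{1/2}.$$

*Step 3.* As a polynomial in $t$, $\cos a\theta$ has leading coefficient $\pm2^{2a-1}$. By (1.2), $n!$ times the volume of $\mathcal M_n$ in the present coordinates is

$$\prod_{a=1}^n\frac{4^a}{\binom{2a}a\sin a\beta}\ge\prod_{a=1}^n\frac{\sqrt{\pi a}}{\sin a\beta}.$$

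Dividing, and using $\sin^2n\beta\le n\beta$, we get $-\log P_n^{-1}(T)\ge\frac12\sum_{a<n}\varphi(2a)-C\log k$. The lemma follows from (2.6). ∎

For finer meshes we treat the polytope as a perturbation of $\mathcal M_n$. Let $\bar a=\max(a,1)$ and $\gamma(\theta)=(\cos a\theta/\bar a)_{a\in I}$. In this basis the limiting form in (2.7) has the matrix

$$\Omega_\infty=\int_0^\pi\gamma\wedge\gamma'\,d\theta+(-1)^n\gamma(\pi)\wedge\gamma(0).$$

Put $K=\Omega_\infty^{-1}$ and $\tau(\theta)=\frac12\operatorname{tr}[K(\gamma'(\theta)\wedge\gamma''(\theta))]$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms of a matrix.

**Lemma 2.4** We have $\|K\|=O(n\log n)$ and $\sup|\tau|=O(n^3)$. Moreover $\tau/n^3\to1/(6\pi)$ uniformly on compact subsets of $(0,\pi)$.

**Proof** Let

$$\rho(a)=\frac{(n+a)!!\,(n-a)!!}{(n+a-1)!!\,(n-a-1)!!},\qquad|a|\le n .$$

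The $(y,x)$ entry of the inverse of the Cauchy matrix $[1/(x^2-y^2)]$ is $1/(x^2-y^2)$ times the two factors

$$\frac{\prod_{y'}(x^2-y'^2)}{\prod_{x'\ne x}(x^2-x'^2)}=\frac{2x^2}{\rho(x)},\qquad 
\frac{\prod_{x'}(x'^2-y^2)}{\prod_{y'\ne y}(y'^2-y^2)}=2\rho(y).$$

Here $x'\in X$ and $y'\in Y$, and the second value must be halved when $y=0$. With the same convention, the nonzero entries of $K$ are

$$K_{yx}=-K_{xy}=\frac{x\bar y\,\rho(y)}{\rho(x)(x^2-y^2)} .$$

The ratio $m!!/(m-1)!!$ increases along each parity class. By Wallis' formula it is asymptotic to $\sqrt{\pi m/2}$ for even $m$ and to $\sqrt{2m/\pi}$ for odd $m$. With $u=n+1-x$ and $v=n+1-y$ we therefore have

$$|K_{yx}|\le Cn\,\frac{\sqrt{v/u}}{|u-v|}.$$

Apply Schur's test with the weights $u^{-1/2}$ and $v^{-1/2}$, using $v/(u|u-v|)\le1/u+1/|u-v|$. This gives $\|K\|=O(n\log n)$.

Next, substituting the entries of $K$ gives

$$\tau(\theta)=\frac12\sum_{x\in X}\frac x{\rho(x)}\sum_{y\equiv n-1\ (\mathrm{mod}\ 2)}F(y)\,\frac{\sin(x-y)\theta}{x-y},$$

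where $F(y)=y\rho(y)$ for $|y|<n$ and $F(y)=0$ otherwise. On $|y|<n$, $F$ is a product of three monotone sequences, so its supremum and total variation are $O(n^2)$. Also $F(y)=\frac2\pi y\sqrt{(n^2-y^2)_+}+o(n^2)$ uniformly in $y$.

The series $\sum\sin(j\theta)/j$ over all odd integers $j$ has uniformly bounded partial sums. It converges to $\pi/2$ uniformly on compact subsets of $(0,\pi)$. By summation by parts, the inner sum above is $O(n^2)$ for all $\theta$. On a compact subset, the terms with $|x-y|>R$ contribute at most $\epsilon_Rn^2$, where $\epsilon_R\to0$ as $R\to\infty$. So on such a subset the inner sum is $x\sqrt{n^2-x^2}+o(n^2)$, uniformly in $x$.

Finally, $\sum_xx/\rho(x)=O(n)$ and $\sum_xx^2\sqrt{n^2-x^2}/\rho(x)\sim\frac2\pi\cdot\frac{n^3}6$. Both assertions about $\tau$ follow. ∎

Let $\xi_i$ and $\sigma_i^2$ be the mean and variance of $\theta$ under $\nu_i$. The generators are stochastically increasing, so $\ell_i=\xi_i-\xi_{i-1}$ is positive. Put

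$$D_i=\tfrac16\ell_i^3+\tfrac12\ell_i(\sigma_{i-1}^2+\sigma_i^2).$$

**Lemma 2.5** Fix $M>0$ and $r\in\{-1,0,1\}$. Let $n\to\infty$ with $k\ge n^{4/3}$. Uniformly over meshes $T$ with at most $2k$ cells and with all $h_i\le M/k$,

$$-\log P_n^r(T)=\frac{n^3}{6\pi}\sum_iD_i+o\Big(\frac{n^3}{k^2}\Big).$$

**Proof** Put $E=\Omega-\Omega_\infty$. By (2.2), $P_n^r(T)^2=\det(1+KE)$.

Write $\gamma_i=\gamma(\xi_i)$ and $v_i=\int\gamma\,d\nu_i=\gamma_i+e_i$. Expanding $v_{i-1}\wedge v_i$ and telescoping gives $E=\sum_{i=1}^qE_i+E_*$, where

$$E_i=-\iiint_{\xi_{i-1}<\theta<\theta'<\theta''<\xi_i}\gamma'(\theta)\wedge\gamma''(\theta')\ +\ (e_{i-1}+e_i)\wedge(\gamma_i-\gamma_{i-1})\ +\ e_{i-1}\wedge e_i,$$

$$E_*=e_0\wedge\gamma_0-e_q\wedge\gamma_q-\Big(\int_0^{\xi_0}+\int_{\xi_q}^\pi\Big)\gamma\wedge\gamma'+(-1)^n\big[v_q\wedge v_0-\gamma(\pi)\wedge\gamma(0)\big].$$

We have $|\gamma|\le2$, $|\gamma^{(j)}|\le n^{j-1/2}$ for $j\ge1$, and $\gamma'(0)=\gamma'(\pi)=0$. Taylor's formula gives $e_i=\frac12\sigma_i^2\gamma''(\xi_i)+O(n^{5/2}k^{-3})$, and then

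$$\|E_*\|_1=O(n^{3/2}k^{-2}),\qquad\|E_i+D_i\,\gamma'(\xi_i)\wedge\gamma''(\xi_i)\|_1=O(n^3k^{-4}).$$

By Lemma 2.4,

$$-\tfrac12\operatorname{tr}KE=\sum_iD_i\tau(\xi_i)+O\Big(n\log n\Big[\frac{n^3}{k^3}+\frac{n^{3/2}}{k^2}\Big]\Big)=\frac{n^3}{6\pi}\sum_iD_i+o\Big(\frac{n^3}{k^2}\Big).\tag{2.8}$$

For the last equality note that $D_i=O(\ell_i/k^2)$. The indices with $\xi_i$ within $\eta$ of an endpoint thus contribute $O((\eta+1/k)n^3/k^2)$, and $\eta>0$ is arbitrary.

To control the higher order terms, take unit vectors $u,\tilde u$ and put $p=u\cdot\gamma$, $\tilde p=\tilde u\cdot\gamma$. Let $J_i$ be the smallest $\theta$-interval containing the supports of $\nu_{i-1}$ and $\nu_i$, and let $|\cdot|_i$ be the norm of $L_2(J_i)$. For $j=i-1,i$, the Cauchy–Schwarz inequality gives

$$|u\cdot e_j|\le Ck^{-3/2}|p''|_i,\qquad|u\cdot e_j|+|u\cdot(\gamma_i-\gamma_{i-1})|\le Ck^{-1/2}|p'|_i .$$

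Estimating the triple integral in the same way, we get

$$|u^TE_i\tilde u|\le Ck^{-2}\big(|p'|_i\,|\tilde p''|_i+|p''|_i\,|\tilde p'|_i\big).$$

Each cell lies in at most three of the $J_i$. In $L_2[0,\pi]$ the norms of $p'$ and $p''$ are at most $2$ and $2n$, and likewise for $\tilde p$. Hence $\|\sum E_i\|=O(n/k^2)$, so $\|E\|_2=O(n^{3/2}/k^2)$ and

$$\|KE\|_2=O(n^{5/2}k^{-2}\log n).$$

This is $o(n^3/k^2)$, and it is $o(1)$ because $k\ge n^{4/3}$. For a real matrix $H$ with $\|H\|_2\le\frac12$ we have $|\log\det(1+H)-\operatorname{tr}H|\le\|H\|_2^2$. Taking $H=KE$ and using (2.8) proves the lemma. ∎

**Proof of Theorem 2.2** We begin with (ii). Let $T$ be as in Lemma 2.5, with $k'$ cells. Fix $\eta>0$, and consider only the indices $i$ for which $J_i\subset[\eta,\pi-\eta]$.

For $r=0,1$, the density of each generator involved, in the variable $\theta$, is $1+O(1/k)$ times the normalized indicator or hat on the nodes $\theta_j$. We may therefore compute $D_i$ from these indicators or hats, with an error $O(k^{-4})$. There are three cases.

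For $r=-1$ we have $D_i=\ell_i^3/6$.

For $r=0$ we have $\ell_i=(h_i+h_{i+1})/2$ and $\sigma_{i-1}^2+\sigma_i^2=(h_i^2+h_{i+1}^2)/12\ge\ell_i^2/6$. So $D_i\ge\ell_i^3/4$.

For $r=1$ put $u_i=(h_i+h_{i+1})/2$. Then

$$\sigma_i^2=\frac{h_i^2+h_ih_{i+1}+h_{i+1}^2}{18}\ge\frac{u_i^2}6,\qquad\ell_i+\ell_{i+1}=\tfrac23(u_{i-1}+u_i+u_{i+1}).$$

Up to end terms of order $k^{-3}$, it follows that

$$\sum\Big(D_i-\frac{\ell_i^3}6\Big)\ge\frac1{36}\sum(u_i+u_{i+1})(u_i^2+u_iu_{i+1}+u_{i+1}^2)\ge\frac16\sum\Big(\frac{u_i+u_{i+1}}2\Big)^3 .$$

In each sum of cubes there are at most $k'$ positive numbers, and they add up to $\pi-2\eta+o(1)$. Apply Hölder's inequality and let $\eta\to0$. For the sum over all indices we get

$$\sum_iD_i\ge\frac{r+3}{12}\,\frac{\pi^3}{k'^2}-o(k^{-2}).\tag{2.9}$$

When all $h_i$ are equal, every inequality above is an equality, and the omitted indices contribute $O((\eta+1/k)/k^2)$. Lemma 2.5 then gives the asymptotic formula for $P_n^r(T_k^c)$.

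Now let $T$ be any mesh with $k$ cells, and fix $0<\epsilon<1$. Adding the nodes of $T^c_{\lceil\epsilon k\rceil}$ enlarges the admissible family, so it cannot decrease $P_n^r$. The refined mesh has at most $(1+\epsilon)k$ cells and satisfies the hypothesis of Lemma 2.5 with $M=\pi/\epsilon$. By (2.9), uniformly in $T$,

$$-\log P_n^r(T)\ge\Big(\frac{(r+3)\pi^2}{72(1+\epsilon)^2}-o(1)\Big)\frac{n^3}{k^2}.$$

Letting $\epsilon\to0$ proves (ii).

For (i), note that the volume of the convex hull of $k+1$ points is a convex function of each point. Indeed, it is the volume of the hull of the other points plus a sum of positive parts of affine functions. So the $k+1$ measures can be replaced one at a time by point masses without loss of volume. Stretching the nodes affinely until they span $[0,1]$ does not decrease the volume either, and neither does adding nodes if some coincide. Hence

$$P^*_{n,k}=\sup_TP_n^{-1}(T).$$

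For $k\ge n^{4/3}$, assertion (i) now follows from (ii) with $r=-1$. For $n\le k<n^{4/3}$ it follows from Lemmas 2.2 and 2.3, because there $n\Lambda(n/k)\ge\pi^2n^{1/3}/36$ while $\log k=O(\log n)$. ∎

We have not determined the best constants for $r=0,1$ when $k<n^{4/3}$. In that range part (i) already shows that the probabilities tend to $0$ on every mesh.

### 2.3 Numerical illustration

**Example** For $n=2$ and $k\ge5$, Theorem 2.1 gives

$$P_2^0(T_k^u)=\Big(1-\frac1k\Big)\Big(1-\frac2k\Big),\qquad P_2^1(T_k^u)=1-\frac2k-\frac1{3k^2}+\frac2{k^3}.$$

For the three meshes used in Hong (1994) the values are as follows.

| $k$ | 20 | 50 | 100 |
|---|---|---|---|
| constant splines | 0.8550 | 0.9408 | 0.9702 |
| linear splines | 0.8994 | 0.9599 | 0.9800 |

So with two moments the exact constraints can usually be met on these meshes.

For large $n$ much finer meshes are needed. To reach probability $1/2$, constant splines need about $0.797\,n^2$ equal cells, but only about $0.770\,n^{3/2}$ Chebyshev cells. Mixtures of fixed distributions of any kind need asymptotically at least $\pi(36\log2)^{-1/2}n^{3/2}\approx0.629\,n^{3/2}$ components.
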